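\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}

\title{Sharp bounds on Lanczos coefficients and spread complexity\\
in even matrix models with positive weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Lanczos coefficients $b_n$ and the infinite-temperature spread
complexity $C(t)$ of planar one-matrix models with an even potential. We assume
that all vertex weights are nonnegative and that the sum over two-legged maps
converges, so that $(b_{n+1}^2-b_n^2)/b_\infty^2$ is the probability that the
two legs are at geodesic distance $n$. We prove that the quartic model is
extremal in this class. Each model determines a number $y\in(0,1]$, and its
geodesic distance is stochastically at most that of the quartic model with the
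same $y$. For a potential of degree $2K$ it is smaller by at most $K-2$. In
particular, $b_n^2/b_\infty^2\geq n(n+3)/[(n+1)(n+2)]$ for all $n\geq1$
throughout the class, with equality only at the critical quartic coupling. In
real time, $C(t)$ is convex and obeys $vt-2\leq C(t)\leq vt$ for all $t\geq0$,
where $16/(3\pi)\leq v/b_\infty\leq256/(45\pi)$. None of these constants can be
improved. As a consequence, no sequence of models in the class reproduces the
semiclassical complexity of the double-scaled Sachdev--Ye--Kitaev model.
\end{abstract}

\section{Introduction}
The Lanczos algorithm turns the evolution of a quantum state into a hopping
problem on a half line~\cite{Parker}, and the mean position on this half line is
the spread complexity~\cite{BCMW}. Every bounded sequence of positive hopping
amplitudes $b_n$ occurs for some Hamiltonian and some state, so restrictions on
the $b_n$ must come from additional structure. Qu~\cite{Qu} recently pointed out
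such a structure for the infinite-temperature thermofield double state of a
large-$N$ matrix model with an even potential. There $G_n=b_{n+1}^2-b_n^2$
counts planar maps with two legs at geodesic distance $n$, and the acceleration
of the complexity is twice the mean of $G_n$ in the evolving state. If the maps
carry nonnegative weights, $G_n/b_\infty^2$ is the law of a distance in an
actual random geometry. This raises a question. What does such a geometry force
on the Krylov chain, and which geometry is the extreme one?

On the combinatorial side, Bouttier, Di Francesco and Guitter~\cite{BDG} found
$G_n$ for polynomial potentials. Bouttier and Guitter~\cite{BG} proved their
formula by identifying the cumulative generating functions with the continued
fraction coefficients of the resolvent. For degree $2K$ the answer involves
determinants of size $K-1$ in generally complex roots, from which the dependence
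on the weights is hard to read. Probabilistic methods describe large distances
at a fixed critical weight sequence, for generic weights~\cite{Lehericy} and for
heavy-tailed ones~\cite{CMR}. We know of no earlier sharp bound that holds at
every distance and for all weights. On the dynamical side, Mahapatra and
Chowdhury~\cite{MC} proved that $C(t)=vt-L+o(1)$ for a large class of
single-band densities and expressed the lag $L$ through an image source,
extending the solvable examples of Ref.~\cite{MY}. In that generality the lag
can be arbitrarily large.

In this work we answer the question for even potentials with nonnegative vertex
weights and a convergent planar expansion, which we call positive ensembles. The
potential need not be a polynomial. We attach to each ensemble a number
$y\in(0,1]$ and prove that
\begin{equation}\label{intro1}
1-\frac{b_n^2}{b_\infty^2}
\leq\frac{y^n(1-y)(1-y^2)}{(1-y^{n+1})(1-y^{n+2})}
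\leq\frac{2}{(n+1)(n+2)},\qquad n\geq1 .
\end{equation}
The left side is the probability that the distance is at least $n$. The middle
expression is its value in the quartic model, and the right side is its value at
the critical quartic coupling, which describes pure gravity. For a potential of
degree $2K$, the middle expression with $n$ replaced by $n+K-2$ is a lower
bound. We then show that the quartic model also has the largest ratio
$v/b_\infty$ and the largest lag at given $y$. In particular, the complexity of
a positive ensemble is never more than two sites behind uniform motion.

The proof of Eq.~\eqref{intro1} starts from a remark in Ref.~\cite{BDG}: away
from the end of the chain, the quartic solution also solves the recursion of any
other polynomial potential, provided that $y$ is chosen suitably. The new step
is to compute the error made near the end of the chain and to show that it
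always has the same sign.

The paper is arranged as follows. Section~\ref{sec:ensembles} defines positive
ensembles and recalls the enumerative results we use.
Section~\ref{sec:polynomials} establishes the sign of the error term, and
section~\ref{sec:lanczos} deduces the bounds on Lanczos coefficients and
distances. Section~\ref{sec:complexity} treats the spread complexity. We discuss
the quartic and sextic potentials in section~\ref{sec:examples} and the
double-scaled Sachdev--Ye--Kitaev (DSSYK) model in section~\ref{sec:dssyk}.
Section~\ref{sec:conclusions} lists open problems.

\section{Random matrix ensembles with positive weights}\label{sec:ensembles}
Consider the planar limit of the matrix model with potential
\begin{equation}
V(\lambda)=\frac{\lambda^2}{2}-\sum_{k\geq2}g_k\frac{\lambda^{2k}}{2k}.
\end{equation}
A term with $k=1$ would only rescale $\lambda$. A two-legged map is a planar map
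with two distinguished univalent vertices. It has weight $g_k$ for each inner
vertex of valence $2k$, and the map without inner vertices has weight one. Its
geodesic distance $D$ is the least number of edges crossed by a curve joining
the legs. This is a graph distance in the dual bipartite map, where $g_k$
weights faces of degree $2k$.

We call the ensemble \emph{positive} if the $g_k$ are nonnegative and not all
zero, and the total weight $R$ of two-legged maps is finite.\footnote{The
potential is then not confining, and the model is understood through its planar
expansion. For polynomial $V$ this gives the usual one-cut solution in the well
at the origin. The Gaussian model is the limiting case $y=0$ of the formulas
below.} For such weights $R$ is the smallest positive solution
of~\cite{BDG,MM}
\begin{equation}\label{Req}
R=1+\sum_k g_kB_kR^k,\qquad B_k=\binom{2k-1}{k}.
\end{equation}

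For a sequence $(u_n)_{n\geq1}$, extended by $u_n=0$ for $n\leq0$, define
\begin{equation}
Z_{k,n}[u]=\sum_{\text{walks}}\ \prod_{\text{down steps }h\to h-1}u_h .
\end{equation}
The sum runs over the $B_k$ walks from $n$ to $n-1$ with $2k-1$ steps $\pm1$.
Each walk has $k$ down steps. We use two known results.

\medskip\noindent
(i) Let $R_n$ be the total weight of two-legged maps with $D<n$, so that
$R_0=0$, $G_n=R_{n+1}-R_n\geq0$ and $R_n\to R$. Then, by Eqs.~(3.1) and (3.5) of
Ref.~\cite{BDG} with the index shifted by one,
\begin{equation}\label{lanczoseq}
R_n=1+\sum_k g_kZ_{k,n}[(R_h)_{h\geq1}],\qquad n\geq1 .
\end{equation}
These are the Lanczos equations of Ref.~\cite{Qu}.

\medskip\noindent
(ii) By Eqs.~(1.1), (1.4), (1.5) and (2.4) of Ref.~\cite{BG}, the $R_n$ are the
continued fraction coefficients for the moments of the leading density of states
\begin{equation}
\rho_0(\lambda)=\frac1{2\pi}M\!\left(\frac{\lambda}{\sqrt R}\right)
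\sqrt{4R-\lambda^2},\qquad|\lambda|\leq2\sqrt R ,
\end{equation}
where
\begin{equation}\label{Mdef}
M(x)=1-\sum_kw_k\Lambda_k(x),\qquad w_k=g_kR^{k-1},\qquad
\Lambda_k(x)=\sum_{j=0}^{k-1}\binom{2j}{j}x^{2k-2-2j}.
\end{equation}

\medskip\noindent
Both results are identities between power series in the $g_k$. Once the
subtracted terms are moved to the other side, all coefficients are nonnegative,
so the identities hold numerically in every positive ensemble.

Since $R$ is the smallest solution of Eq.~\eqref{Req}, the left derivative of
the right side at $R$ is at most one. With $\Lambda_k(2)=kB_k$, this reads
\begin{equation}\label{subcritical}
M(2)=1-\sum_kkB_kw_k\geq0 .
\end{equation}
We call the ensemble critical if equality holds. The function $M$ decreases with
$|x|$, so $\rho_0$ is a probability density. Its Lanczos coefficients are
$a_n=0$ and $b_n^2=R_n$, with $b_\infty^2=R$. If a map is drawn with probability
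proportional to its weight, then
\begin{equation}
\Pr(D\geq n)=1-r_n,\qquad r_n=\frac{b_n^2}{b_\infty^2}\in[0,1].
\end{equation}
Dividing Eq.~\eqref{lanczoseq} by $R$ and using Eq.~\eqref{Req} gives the fixed
point equation
\begin{equation}\label{Tdef}
r=T[r],\qquad T[u]_n=1-\sum_kw_k\bigl(B_k-Z_{k,n}[u]\bigr).
\end{equation}

Finally, we define $y\in(0,1]$ by
\begin{equation}\label{ydef}
y^{1/2}+y^{-1/2}=x_*=\sup\{x\geq2:\ M(x)\geq0\}.
\end{equation}
Monotone convergence gives $M(x_*)\geq0$. If $V$ is a polynomial, then
$M(x_*)=0$, and $y=1$ exactly when the ensemble is critical. For a noncritical
polynomial, $\sqrt R\,x_*$ is the top of the barrier in the effective potential
of one eigenvalue. For the quartic potential with $g_2=g$, Eq.~\eqref{ydef}
becomes $y+1/y+4=1/(gR)$, and $y$ covers $(0,1]$ as $g$ covers $(0,1/12]$.

\section{Orthogonal polynomials of the comparison model}\label{sec:polynomials}
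Fix $y=e^{-2\gamma}\in(0,1]$, so that $x_*=2\cosh\gamma$. Let
$U_n(2\cos\theta)=\sin((n+1)\theta)/\sin\theta$. These polynomials are monic and
orthonormal for the semicircle law $d\sigma=\sqrt{4-x^2}\,dx/(2\pi)$. We set
\begin{equation}\label{taudef}
s_n=U_{n-1}(x_*)=\frac{\sinh n\gamma}{\sinh\gamma},\qquad
\kappa_n=\frac{s_{n+3}}{s_{n+1}}>1,\qquad
\tau_n(y)=\frac{s_2}{s_{n+1}s_{n+2}},
\end{equation}
with $s_n=n$ at $y=1$. The quantity $\tau_n=\tau_n(y)$ is the middle expression
in Eq.~\eqref{intro1}. For $n\geq1$ it increases strictly with $y$, because
$s_{n+1}$ and $s_{n+2}/s_2$ increase with $\gamma$. The identities
$s_{n+1}s_{n+2}-s_ns_{n+3}=s_2$ and $s_{n+3}+s_{n-1}=(y+1/y)s_{n+1}$ give, for
$n\geq1$,
\begin{equation}\label{kappaid}
\frac{\kappa_n}{\kappa_{n-1}}=1-\tau_n,\qquad
\tau_n=\frac{s_n}{s_{n+2}}-\frac{s_{n-1}}{s_{n+1}},\qquad
\kappa_n+\frac1{\kappa_{n-1}}=y+\frac1y+\tau_n .
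\end{equation}

We now show that the sequence $u_n=1-\tau_n$ satisfies, for all $k,n\geq1$,
\begin{equation}\label{key}
Z_{k,n}[u]=B_k-\tau_n\Lambda_k(x_*)+I_{k,n},\qquad
\begin{cases}I_{k,n}=0,&k\leq n+1,\\ I_{k,n}>0,&k\geq n+2.\end{cases}
\end{equation}
Introduce the probability measure and the monic polynomials
\begin{equation}\label{muy}
d\mu_y=\frac{x_*^2-x^2}{s_3}\,d\sigma,\qquad
P_n(x)=\frac{U_{n+2}(x)-\kappa_nU_n(x)}{x^2-x_*^2}.
\end{equation}
The second expression is Christoffel's formula. It is a polynomial because the
numerator vanishes at $\pm x_*$. Since
$P_n\,d\mu_y=(\kappa_nU_n-U_{n+2})\,d\sigma/s_3$, the $P_n$ are orthogonal for
$\mu_y$, with squared norms $h_n=\kappa_n/s_3$. By Eq.~\eqref{kappaid} they obey
$xP_n=P_{n+1}+u_nP_{n-1}$. Hence $Z_{k,n}[u]$ is the coefficient of $P_{n-1}$ in
$x^{2k-1}P_n$, and for large $z$
\begin{equation}\label{resolvent}
\sum_{k\geq1}\frac{Z_{k,n}[u]}{z^{2k}}
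=\frac1{h_{n-1}}\int\frac{P_{n-1}(x)P_n(x)}{z-x}\,d\mu_y
=\frac{P_{n-1}(z)}{h_{n-1}}\int\frac{P_n(x)}{z-x}\,d\mu_y .
\end{equation}
The first equality uses parity. The second holds because
$[P_{n-1}(z)-P_{n-1}(x)]/(z-x)$ has degree less than $n$ in $x$.

Write $z=\omega+1/\omega$ with $\omega$ small, $\zeta=\omega^2$ and
$\Delta=(1-y\zeta)(1-\zeta/y)$. Then
\begin{equation}
\int\frac{U_m(x)}{z-x}\,d\sigma=\omega^{m+1},\qquad
U_m(z)=\omega^{-m}\frac{1-\zeta^{m+1}}{1-\zeta},\qquad
z^2-x_*^2=\frac{\Delta}{\zeta},
\end{equation}
and Eq.~\eqref{resolvent} becomes
\begin{equation}
\sum_{k\geq1}\frac{Z_{k,n}[u]}{z^{2k}}
=\frac{\zeta}{1-\zeta}\,
\frac{(\kappa_n-\zeta)\bigl[1-\kappa_{n-1}\zeta
+\zeta^{n+1}(\kappa_{n-1}-\zeta)\bigr]}{\kappa_{n-1}\Delta}.
\end{equation}
By Eq.~\eqref{kappaid},
$(\kappa_n-\zeta)(\kappa_{n-1}^{-1}-\zeta)=\Delta-\tau_n(1+\zeta)$. Therefore
\begin{equation}\label{threeterms}
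\sum_{k\geq1}\frac{Z_{k,n}[u]}{z^{2k}}
=\frac{\zeta}{1-\zeta}
-\frac{1+\zeta}{1-\zeta}\,\frac{\tau_n}{z^2-x_*^2}
+\frac{\zeta^{n+2}}{\kappa_{n-1}(1-y\zeta)}\,
\frac{\kappa_{n-1}-\zeta}{1-\zeta}\,\frac{\kappa_n-\zeta}{1-\zeta/y}.
\end{equation}
Since $(1+\zeta)/(1-\zeta)=z/\sqrt{z^2-4}=\sum_{j\geq0}\binom{2j}{j}z^{-2j}$,
the first two terms contribute $B_k-\tau_n\Lambda_k(x_*)$ to the coefficient of
$z^{-2k}$. In the third term, each of the last two factors has the form
\begin{equation}
\frac{\kappa-\zeta}{1-a\zeta}=\kappa+\frac{(a\kappa-1)\zeta}{1-a\zeta},
\qquad a\geq1,\quad\kappa>1 .
\end{equation}
The third term is thus $\kappa_n\zeta^{n+2}$ plus higher powers of $\zeta$ with
nonnegative coefficients. The coefficients of
$\zeta=z^{-2}+2z^{-4}+5z^{-6}+\cdots$ are the Catalan numbers, which are all
positive. This proves Eq.~\eqref{key}.

\section{Lanczos equations and geodesic distance bounds}\label{sec:lanczos}
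Eq.~\eqref{key} lets us compare the solutions of the Lanczos equations for
different potentials.

\begin{theorem}\label{thm1}
In every positive ensemble and for every $n\geq1$,
\begin{equation}\label{upper}
\Pr(D\geq n)=1-\frac{b_n^2}{b_\infty^2}\leq\tau_n(y)\leq\frac2{(n+1)(n+2)}.
\end{equation}
The first inequality is an equality for all $n$ if $V$ is quartic, and is strict
for all $n$ otherwise. The second is strict unless $y=1$. If $V$ is a polynomial
of degree $2K$, then also
\begin{equation}\label{lower}
\Pr(D\geq n)\geq\tau_{n+K-2}(y).
\end{equation}
No integer shift smaller than $K-2$ works for all positive ensembles of degree
$2K$.
\end{theorem}

We begin with a maximum principle. For sequences $u,u'$ with values in $[0,1]$,
\begin{equation}\label{maxprinciple}
u\leq T[u]\quad\text{and}\quad u'\geq T[u']\qquad\Longrightarrow\qquad u\leq u'.
\end{equation}
Suppose instead that $\delta=\sup_n(u_n-u'_n)>0$. Then
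$u'_h\geq(u_h-\delta)_+$ for all $h$. On $[0,1]^k$ the function
$\prod_i\xi_i-\prod_i(\xi_i-\delta)_+$ is nondecreasing in each variable, so it
is at most $1-(1-\delta)^k$. Applying this to each walk in
$u_n-u'_n\leq T[u]_n-T[u']_n$ and taking the supremum over $n$ gives
\begin{equation}
\delta\leq\sum_kw_kB_k\bigl[1-(1-\delta)^k\bigr]
<\delta\sum_kkB_kw_k\leq\delta .
\end{equation}
The strict inequality holds because $w_k>0$ for some $k\geq2$, and the last one
is Eq.~\eqref{subcritical}. This contradiction proves
Eq.~\eqref{maxprinciple}, including at criticality.

Now take $u_n=1-\tau_n(y)$, with $y$ given by Eq.~\eqref{ydef}. Inserting
Eq.~\eqref{key} into Eq.~\eqref{Tdef} yields
\begin{equation}\label{defect}
T[u]_n-u_n=\tau_nM(x_*)+\sum_{k\geq n+2}w_kI_{k,n}\geq0 .
\end{equation}
All sums converge, since $\sum_kw_k\Lambda_k(x_*)\leq1$ and
$0\leq Z_{k,n}[u]\leq B_k$. As $r=T[r]$, the maximum principle gives $u\leq r$.
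This is the first inequality in Eq.~\eqref{upper}. The second is the
monotonicity of $\tau_n$ in $y$.

For a potential of degree $2K$, let $u'_n=u_{n+K-2}$ for $n\geq1$. With both
sequences extended by zero, $u'_h\leq u_{h+K-2}$ for every integer $h$. Hence,
for $n\geq1$,
\begin{equation}
T[u']_n\leq T[u]_{n+K-2}=u_{n+K-2}=u'_n .
\end{equation}
The first equality follows from Eq.~\eqref{defect}, because $M(x_*)=0$ and
$w_k=0$ for $k\geq n+K$. The maximum principle gives $r\leq u'$, which is
Eq.~\eqref{lower}. For $K=2$ the two bounds coincide.

Suppose next that $r_m=u_m$ for one $m\geq1$. In
\begin{equation}
0=r_m-u_m=\bigl(T[r]_m-T[u]_m\bigr)+\bigl(T[u]_m-u_m\bigr)
\end{equation}
both brackets are nonnegative, so both vanish. Choose $k$ with $w_k>0$. Every
walk in $Z_{k,m}$ must then have the same weight for $r$ as for $u$. There is a
walk of weight $u_{m+1}u_m^{k-1}$ and one of weight $u_{m-1}u_m^{k-1}$. Since
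$u_m>0$, we get $r_{m\pm1}=u_{m\pm1}$, and by induction $r=u$.
Eq.~\eqref{defect} at $n=1$ now forces $w_k=0$ for all $k\geq3$, so $V$ is
quartic.

To see that the shift is optimal, keep only $g_K$ and let it tend to zero. Then
$y\to0$, and $M(x_*)=0$ gives $w_K\sim y^{K-1}$. By Eq.~\eqref{Tdef},
$\Pr(D\geq1)\leq w_KB_K=O(y^{K-1})$, whereas $\tau_{1+j}(y)\sim y^{1+j}$. A
lower bound with shift $j$ thus requires $j\geq K-2$. This completes the proof
of Theorem~\ref{thm1}.

The theorem has a direct probabilistic reading. Let $D_y$ be the distance in the
quartic model with parameter $y$. Generating $D$ and $D_y$ from the same uniform
variable through their distribution functions, we obtain
\begin{equation}
D_y-(K-2)\leq D\leq D_y,
\end{equation}
where the upper bound needs no restriction on the degree. The middle identity in
Eq.~\eqref{kappaid} telescopes to $\sum_{n\geq1}\tau_n=y$, so the mean distance
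obeys
\begin{equation}
\langle D\rangle\leq y\leq1 .
\end{equation}
The two bounds also give the universality of the Ambj{\o}rn--Watabiki two-point
function~\cite{AW} with an explicit error. Along any sequence of polynomial
positive ensembles with $\gamma\to0$, $K\gamma\to0$ and $n\gamma\to\varrho>0$,
they squeeze $\gamma^{-2}\Pr(D\geq n)$ to $2/\sinh^2\varrho$, even if the degree
diverges.

\section{Bounds on spread complexity}\label{sec:complexity}
Let $p_n$ be the orthonormal polynomials of $\rho_0$. The Krylov amplitudes, the
spread complexity and the mean group velocity are~\cite{Qu}
\begin{equation}
\psi_n(t)=\int p_ne^{-i\lambda t}\rho_0\,d\lambda,\qquad
C(t)=\sum_nn|\psi_n(t)|^2,\qquad
v=\int\sqrt{4b_\infty^2-\lambda^2}\,\rho_0\,d\lambda .
\end{equation}
The amplitudes oscillate, so an ordering of the $b_n$ does not directly order
the complexities. Nevertheless, the quartic model is again extremal.

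\begin{theorem}\label{thm2}
In every positive ensemble, $C(t)$ is convex, $vt-C(t)$ is nondecreasing for
$t\geq0$, and
\begin{equation}\label{lagbound}
0\leq vt-C(t)\leq L_y=\frac{1+2y+3y^2}{1+y+y^2}\leq2
\qquad\text{for all }t\geq0 .
\end{equation}
The growth rate satisfies
\begin{equation}\label{vbound}
\frac{16}{3\pi}\leq\frac{v}{b_\infty}\leq
v_y=\frac{16}{3\pi}\,\frac{1+\frac65y+y^2}{1+y+y^2}\leq\frac{256}{45\pi}.
\end{equation}
For the quartic potential, $v=v_yb_\infty$ and $vt-C(t)\to L_y$ as $t\to\infty$.
\end{theorem}

In the proof we measure energy in units of $b_\infty$. The spectral measure is
then $d\mu=R\,M\,d\sigma$ on $[-2,2]$, and by Eq.~\eqref{Mdef}
\begin{equation}\label{Mpositive}
M(x)=1-\sum_{i\geq0}m_ix^{2i},\qquad m_i\geq0 .
\end{equation}

We first bound the growth rate. The density $d\mu/d\sigma$ is nonincreasing in
$|x|$, while
\begin{equation}
\frac{d\mu}{d\mu_y}\propto\frac{M(x)}{x_*^2-x^2}
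=\frac{M(x_*)}{x_*^2-x^2}+\sum_{i\geq1}m_i\frac{x_*^{2i}-x^{2i}}{x_*^2-x^2}
\end{equation}
is nondecreasing in $|x|$. The group velocity $\sqrt{4-x^2}$ decreases with
$|x|$. By Chebyshev's correlation inequality, its mean under $\mu$ is at least
its mean under $\sigma$ and at most its mean under $\mu_y$. These means are
$16/(3\pi)$ and $\frac{16}{3\pi}(x_*^2-\frac45)/(x_*^2-1)=v_y$, and the latter
is largest at $x_*=2$. This proves Eq.~\eqref{vbound}. For the quartic
potential, $\mu=\mu_y$.

The Krylov Hamiltonian is tridiagonal and has norm $2$, so
\begin{equation}\label{lightcone}
|\psi_n(t)|\leq\sum_{j\geq n}\frac{(2|t|)^j}{j!}.
\end{equation}
We may therefore differentiate $C(t)$ term by term. The Ehrenfest
relation~\cite{EJX,Qu} then gives convexity,
\begin{equation}
\ddot C(t)=2\sum_{n\geq0}(r_{n+1}-r_n)|\psi_n(t)|^2\geq0 .
\end{equation}

For the lag we use the following case of Proposition~2.1 of Ref.~\cite{MC}. Let
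$F(\zeta)=\sum_jF_j\zeta^j$ be a real polynomial with no zero in $|\zeta|\leq1$
other than $\zeta=1$. If $d\mu\propto|F(e^{2i\theta})|^2d\theta$ with
$x=2\cos\theta$, then
\begin{equation}\label{lagformula}
C(t)=vt-L+o(1)\quad(t\to\infty),\qquad
L=\frac{2\sum_jjF_j^2}{\sum_jF_j^2}.
\end{equation}
The inequalities below need this only when the zero at $\zeta=1$ is simple.
Appendix~\ref{app} contains a proof of that case.

Assume for the moment that $V$ is a polynomial and $M(2)>0$. Setting
$x^2=\zeta+2+1/\zeta$ in Eq.~\eqref{Mpositive} gives
\begin{equation}
M=1-\nu(\zeta),\qquad\nu(\zeta)=\sum_{j\in\mathbb Z}\nu_j\zeta^j,\qquad
\nu_j=\sum_im_i\binom{2i}{i+j}.
\end{equation}
The $\nu_j$ are nonnegative and nonincreasing in $|j|$, and their sum is
$1-M(2)<1$. They form the step distribution of a killed random walk, and the
next step is its classical Wiener--Hopf factorization~\cite{Feller}. By the
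Fej\'er--Riesz theorem,
\begin{equation}\label{factor}
M=c\,f(\zeta)f(1/\zeta),\qquad c>0,\qquad
f(\zeta)=1-\sum_{k\geq1}\ell_k\zeta^k,
\end{equation}
where $f$ is a real polynomial without zeros in $|\zeta|\leq1$. The function
$-\log M=\sum_{j\geq1}\nu^j/j$ has nonnegative Fourier coefficients, and
$-\log f$ is its part with positive frequencies. Hence
$1/f=\sum_{j\geq0}e_j\zeta^j$ with $e_j\geq0$. Comparing the coefficients of
$\zeta^k$ in $cf(\zeta)=M/f(1/\zeta)$ gives $c\,\ell_k=\sum_je_j\nu_{k+j}$ for
$k\geq1$. At $\zeta=y$, Eq.~\eqref{factor} and $M(x_*)=0$ give $f(1/y)=0$, that
is, $\sum_k\ell_ky^{-k}=1$. We conclude that
\begin{equation}\label{ladder}
\ell_1\geq\ell_2\geq\cdots\geq0,\qquad\sum_k\ell_k\leq y .
\end{equation}

Eq.~\eqref{lagformula} applies with $F=(1-\zeta)f$. Its coefficients are
$F_0=1$, $F_1=-(1+\ell_1)$ and $F_{k+1}=d_k=\ell_k-\ell_{k+1}$ for $k\geq1$, so
\begin{equation}\label{twominusL}
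2-L=2\,\frac{1-\sum_kkd_k^2}{1+(1+\ell_1)^2+\sum_kd_k^2}.
\end{equation}
By Eq.~\eqref{ladder}, $0\leq d_k\leq\ell_1\leq y$ and
$\sum_kkd_k=\sum_k\ell_k\leq y$. Both sums in Eq.~\eqref{twominusL} are
therefore at most $y^2$, and
\begin{equation}
2-L\geq\frac{1-y^2}{1+y+y^2}=2-L_y .
\end{equation}
The function $vt-C(t)$ is concave, vanishes at $t=0$ and has the finite limit
$L$. It is thus nondecreasing and lies between $0$ and $L\leq L_y$.

A general positive ensemble is reached by approximation. For large $p$, set
$w_k^{(p)}=(1-1/p)w_k$ for $k\leq p$ and $w_k^{(p)}=0$ otherwise, and define
\begin{equation}
R^{(p)}=\Bigl(1-\sum_kB_kw_k^{(p)}\Bigr)^{-1},\qquad
g_k^{(p)}=w_k^{(p)}\bigl(R^{(p)}\bigr)^{1-k}.
\end{equation}
Then $R^{(p)}$ solves Eq.~\eqref{Req} at a point where the convex right side has
slope less than one, so it is the smallest solution. We obtain polynomial
positive ensembles with $M^{(p)}(2)>0$. Since $M^{(p)}\geq M$, we have
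$y^{(p)}\leq y$, and $L_y$ increases with $y$. Moreover $M^{(p)}\to M$ uniformly
on $[-2,2]$, so $v$, each $p_n$ and each $\psi_n(t)$ converge. By
Eq.~\eqref{lightcone}, $C(t)$ converges as well. The monotonicity of $vt-C(t)$
and Eq.~\eqref{lagbound} pass to the limit.

For the quartic potential, $F=(1-\zeta)(1-y\zeta)$, and
Eq.~\eqref{lagformula} gives $L=L_y$ for all $y\in(0,1]$. This completes the
proof of Theorem~\ref{thm2}.

The same calculation relates the lag to the geodesic distance. For a polynomial
positive ensemble with $M(2)>0$, appendix~\ref{app} shows that
$\ell_1=\langle D\rangle$. Inserting $0\leq\sum_kkd_k^2\leq\ell_1$ and
$0\leq\sum_kd_k^2\leq\ell_1^2$ into Eq.~\eqref{twominusL} gives
\begin{equation}
\frac{\ell_1(2+\ell_1)}{2+2\ell_1+\ell_1^2}\leq L-1\leq
\frac{\ell_1(2+\ell_1)}{1+\ell_1+\ell_1^2},
\qquad\text{and so}\qquad
\frac35\langle D\rangle\leq L-1\leq2\langle D\rangle .
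\end{equation}
In these ensembles, the lag in excess of the Gaussian value $1$ measures the
mean geodesic distance up to universal factors.

\section{Quartic and sextic potentials}\label{sec:examples}
For the quartic potential, Theorem~\ref{thm1} reduces to the exact solution of
Ref.~\cite{BDG}, and $v_yb_\infty$ agrees with the formula for the growth rate
in Ref.~\cite{Qu}. As $g$ runs from $0$ to $1/12$, the ratio $v/b_\infty$ sweeps
the whole interval in Eq.~\eqref{vbound}, and the lag rises from $1$ to $2$. The
constants in Theorem~\ref{thm2} are therefore optimal. The sign of the coupling
matters. For the confining couplings $g<0$ studied in Ref.~\cite{Qu}, $M$
increases with $|x|$, and $v/b_\infty$ falls below $16/(3\pi)$.

The simplest critical example with $K=3$ is the pure sextic potential, with
\begin{equation}
g_3=\frac2{135},\qquad R=\frac32,\qquad M(x)=\frac{(4-x^2)(x^2+6)}{30},
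\qquad y=1 .
\end{equation}
The second, fourth and sixth moments of $\mu$ are $3/4$, $6/5$ and $5/2$, which
determine $r_1$, $r_2$ and $r_3$. The lag follows from
$F=(1-\zeta)^2\bigl(1+(4-\sqrt{15})\zeta\bigr)$. Table~\ref{tab} collects the
results. As Theorem~\ref{thm1} requires, the sextic tail lies between
$2/[(n+2)(n+3)]$ and $2/[(n+1)(n+2)]$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc|cc}
&$\Pr(D\geq1)$&$\Pr(D\geq2)$&$\Pr(D\geq3)$&$v/b_\infty$&$L$\\\hline
Gaussian&$0$&$0$&$0$&$\frac{16}{3\pi}\approx1.698$&$1$\\
critical sextic&$\frac14$&$\frac3{20}$&$\frac{23}{255}$&
$\frac{2944}{525\pi}\approx1.785$&$3-\frac{3\sqrt{15}}{10}\approx1.838$\\
critical quartic&$\frac13$&$\frac16$&$\frac1{10}$&
$\frac{256}{45\pi}\approx1.811$&$2$
\end{tabular}
\caption{Distance tails, growth rate and lag. No positive ensemble exceeds the
last row in any column.}
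\label{tab}
\end{table}

\section{Double-scaled SYK model}\label{sec:dssyk}
In DSSYK one has $b_n^2/b_\infty^2=1-q^n$ with $0<q<1$. All the $G_n$ are
positive~\cite{Qu}, and they define a geometric law with tail $q^n$. However,
the vertex weights of the associated matrix model~\cite{JKMS} alternate in sign.
Budd~\cite{Budd} notes that this prevents a direct probabilistic reading of his
correspondence between maps and chord diagrams. One might hope that other,
nonnegative weights give approximately the same Krylov chain. Our bounds exclude
this for $q>1/3$.

Indeed, by Eq.~\eqref{upper}, the total variation distance between the geometric
law and the distance law of any positive ensemble is at least
\begin{equation}
\sup_{n\geq1}\left[q^n-\frac2{(n+1)(n+2)}\right].
\end{equation}
This is positive for $q>1/3$ and tends to one as $q\to1$. The obstruction is
also visible in real time. At $q=1/2$ the DSSYK lag is about
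$2.31$~\cite{MC}, which exceeds the bound in Eq.~\eqref{lagbound}. Thus
positivity of the $G_n$ alone implies neither theorem.

In the semiclassical limit $q=e^{-\epsilon}\to1$ the complexity becomes the
wormhole length. With $b_\infty=1$, one finds
$\epsilon\,C(t/\epsilon)\to2\log\cosh t$~\cite{RSSS}. Now take any sequence of
positive ensembles, any $\epsilon_j\to0^+$ and any time scales $t_j>0$.
Eq.~\eqref{lagbound} gives
\begin{equation}
\bigl|\epsilon_jC_j(t_jt)-\epsilon_jv_jt_j\,t\bigr|\leq2\epsilon_j
\qquad\text{for all }t\geq0 .
\end{equation}
Every pointwise limit of $\epsilon_jC_j(t_jt)$ is therefore linear on $t\geq0$.
No sequence of positive ensembles produces the semiclassical crossover from
quadratic to linear growth.

\section{Conclusions and outlook}\label{sec:conclusions}
For even potentials with nonnegative weights and a convergent planar expansion,
the geodesic distance interpretation strongly restricts the Krylov chain. The
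ratios $b_n/b_\infty$ lie between their critical quartic and Gaussian values.
The ratio $v/b_\infty$ varies by at most a factor $16/15$, and the complexity
stays within two sites of $vt$. For degree $2K$, the single number $y$ fixes the
whole distance law up to a shift of $K-2$.

Several questions remain. We bounded the tail of the distance law, and it is
natural to ask whether the pointwise bound
$G_n/b_\infty^2\leq4/[(n+1)(n+2)(n+3)]$ also holds for $n\geq1$. For potentials
that are not even, the monotonicity used here requires $a_n\geq0$. The obvious
comparison solutions can violate this condition, so a further idea is needed.
Our inequalities concern sums over maps of all sizes and say nothing about maps
of a fixed size. They also concern weights that depend only on vertex degrees,
and leave open the more general map models for DSSYK that are asked for in
Ref.~\cite{Budd}.

\appendix
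\section{Late-time asymptotics}\label{app}
For completeness we prove Eq.~\eqref{lagformula} for $F=(1-\zeta)f$, where $f$
is a real polynomial with $f(0)=1$ and no zeros in $|\zeta|\leq1$. The first
step is Szeg\H{o}'s asymptotic formula, and the reduction to a free wave packet
is the image source argument of Ref.~\cite{MC}.

Let $A^2=\sum_jF_j^2$ and $\chi(\theta)=F(e^{2i\theta})/A$. We regard functions
of $x=2\cos\theta$ as even functions on $[-\pi,\pi]$, so that
$d\mu=|\chi|^2d\theta/(2\pi)$. With $1/f=\sum_je_j\zeta^j$, define
\begin{equation}
\tilde p_n=\frac1{\sqrt2}\left(\frac{e^{in\theta}}{\bar\chi}
+\frac{e^{-in\theta}}{\chi}\right)
=\frac A{\sqrt2}\sum_{j\geq0}e_j\frac{\sin((n-2j+1)\theta)}{\sin\theta}.
\end{equation}
For every bounded even function $h$,
\begin{equation}\label{pairing}
\int h\,\tilde p_n\,d\mu
=\sqrt2\int_{-\pi}^{\pi}h\,e^{in\theta}\chi\,\frac{d\theta}{2\pi}.
\end{equation}
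Since $\chi$ has no negative frequencies, $\tilde p_n$ is orthogonal to all
polynomials of degree less than $n$. The terms with $j\leq n/2$ form a
polynomial $Q_n=\frac A{\sqrt2}(U_n+e_1U_{n-2}+\cdots)$. The $e_j$ decay
exponentially, so $Q_n-\tilde p_n=O(\eta^n)$ uniformly, for some $\eta<1$.
Eq.~\eqref{pairing} also gives $\int Q_n\tilde p_n\,d\mu=1$. In $L^2(\mu)$,
$Q_n$ thus has norm $1+O(\eta^n)$, and its projection on lower degrees is
$O(\eta^n)$. Its leading coefficient is positive, and hence
\begin{equation}\label{szego}
\|p_n-Q_n\|+\|p_n-\tilde p_n\|=O(\eta^n).
\end{equation}
The measures $\mu$ and $\sigma$ have bounded densities with respect to each
other, so this holds in $L^2(\sigma)$ too. By the three-term recurrence, $p_n$
is proportional to $U_n+\sum_{j=1}^{n-1}(1-r_j)\,U_{n-2}+\cdots$. Comparing with
$Q_n$ gives $\sum_{j\geq1}(1-r_j)=e_1=\ell_1$. This is the identity
$\langle D\rangle=\ell_1$ used in section~\ref{sec:complexity}.

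For $n\in\mathbb Z$, let
\begin{equation}
\phi_n(t)=\int_{-\pi}^{\pi}e^{in\theta}\chi(\theta)\,e^{-2it\cos\theta}\,
\frac{d\theta}{2\pi}.
\end{equation}
By Eqs.~\eqref{pairing} and \eqref{szego}, $\psi_n-\sqrt2\,\phi_n$ is
$O(\eta^n)$ uniformly in $t$. At fixed $n$ it tends to zero as $t\to\infty$, by
the Riemann--Lebesgue lemma. Dominated convergence gives
\begin{equation}\label{split}
C(t)=\sum_{n\in\mathbb Z}n|\phi_n|^2+\sum_{n\in\mathbb Z}|n|\,|\phi_n|^2+o(1).
\end{equation}
By Parseval's identity the first sum is $-L$ at all times, since the term
proportional to $t\int\sin\theta\,|\chi|^2d\theta$ vanishes. For the second sum
we use
\begin{equation}
|n|=\int_{-\pi}^{\pi}\frac{1-\cos n\varphi}{2\sin^2(\varphi/2)}\,
\frac{d\varphi}{2\pi},\qquad
\sum_n|\phi_n|^2\cos n\varphi=\int_{-\pi}^{\pi}\operatorname{Re}X\,
\cos\Bigl(a\sin\frac\varphi2\Bigr)\frac{d\theta}{2\pi}.
\end{equation}
Here $a=4t|\sin\theta|$, and
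$X=\bar\chi(\theta+\varphi/2)\chi(\theta-\varphi/2)$ is even in $\theta$. Its
real part is smooth and even in $\varphi$, so
$\operatorname{Re}X=|\chi(\theta)|^2\cos(\varphi/2)+O(\varphi^2)$. The remainder
divided by $\sin^2(\varphi/2)$ is bounded. Its contribution tends to zero by the
Riemann--Lebesgue lemma in $\xi=\sin(\varphi/2)$ and dominated convergence in
$\theta$. For the main term,
\begin{equation}
\begin{aligned}
\int_{-\pi}^{\pi}\frac{1-\cos(\varphi/2)\cos(a\sin(\varphi/2))}
{2\sin^2(\varphi/2)}\,\frac{d\varphi}{2\pi}
&=\frac1\pi+\frac1\pi\int_0^1\frac{1-\cos a\xi}{\xi^2}\,d\xi\\
&=\frac a2+\frac1\pi\int_1^\infty\frac{\cos a\xi}{\xi^2}\,d\xi .
\end{aligned}
\end{equation}
The last integral is bounded and tends to zero as $a\to\infty$. The second sum
in Eq.~\eqref{split} is therefore $t\int2|\sin\theta|\,d\mu+o(1)=vt+o(1)$, which
proves Eq.~\eqref{lagformula}.

\end{document}
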